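# Weak Convergence of the Interior Quasi-subgradient Method in Hilbert Spaces, with an Exact Criterion for Boundary Coercive Distances on Affine Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** The interior quasi-subgradient method of Burachik, Hu and Yang is studied for solvable problems with a continuous quasi-convex objective and a feasible set $\mathrm{cl}C\cap V$ in a Hilbert space. For square-summable but nonsummable stepsizes, all weak cluster points are shown to be optimal without any Hölder or Lipschitz condition. The iterates converge weakly if the induced proximal distance has a two-point Opial property. This answers the question left open by those authors. The property is also necessary for weak convergence on all such problems when $V$ is affine and the induced distance is boundary coercive. For a self-proximal distance and affine $V$, it is necessary for each single stepsize sequence of this kind, already for convex Lipschitz objectives. The same criterion governs the dynamic stepsize under the Hölder condition.

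**Keywords** Quasi-convex optimization · Interior subgradient method · Proximal distance · Weak convergence · Opial property

**Mathematics Subject Classification (2010)** 65K05 · 90C26 · 49M37

## 1 Introduction

Many models in economics and engineering, notably those involving ratios, lead to the problem

$$\min f(x)\quad\text{s.t.}\quad x\in X:=\mathrm{cl}C\cap V. \tag{1}$$

Here $f:\mathbb H\to\mathbb R$ is continuous and quasi-convex on a real Hilbert space, $C$ is open and convex, $V$ is closed and convex, and $\Omega:=C\cap V\ne\emptyset$. Throughout, the solution set $X^*$ is assumed nonempty, and $f^*$ denotes the optimal value.

Projected subgradient methods are a standard tool for (1). In Hilbert spaces, their weak convergence with diminishing stepsizes was proved by Alber et al. [1] for convex objectives, and by Kiwiel [14] for quasi-convex objectives under regularity conditions. Hishinuma and Iiduka [12] treated fixed point constraints under a Hölder condition. These works use the Euclidean distance.

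Interior methods replace the Euclidean distance by a proximal distance $d$ that keeps the iterates in $C$. They go back to mirror descent [15] and were developed by Auslender and Teboulle [2,3], whose analysis rests on an induced distance $\mathcal H$. Burachik, Hu and Yang [9] extended this approach to (1). Their weak convergence theorem for diminishing stepsizes [9, Theorem 2(iii)(a)] needs a Hölder condition of order $p=1$ and a compatibility hypothesis [9, Assumption 2]. They asked whether the case $p<1$ can be covered.

Compatibility hypotheses are common for Bregman methods in infinite dimensions. Examples are the norm compatibility of Burachik and Iusem [10] and weak sequential continuity of the gradient of the kernel; see [8,16]. These are sufficient conditions, and we know of no published necessary and sufficient one for a subgradient method. Bolte and Pauwels [6] showed that mirror descent can fail to converge in the plane, owing to the behaviour of the kernel at the boundary. The obstruction found here can occur with no boundary at all.

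We determine what is needed of the objective and of the distance. First, for square-summable but nonsummable stepsizes, nothing is needed of $f$ beyond the standing assumptions. Every weak cluster point is optimal, and the iterates converge weakly if $\mathcal H$ has the *two-point Opial property* of Definition 3 (Theorem 1). This answers the question of [9]. The property is strictly weaker than norm compatibility: it holds, for instance, for the quartic kernel $\frac12\|x\|^2+\frac14\|x\|^4$ of [7]. The proof cannot pass through $f(x_k)\to f^*$, since this may fail under the Hölder condition of any order (Example 3).

Second, if $V$ is affine and $\mathcal H$ is boundary coercive, the property is *equivalent* to weak convergence on all problems (Theorem 3). This holds for diminishing stepsizes and, under the Hölder condition, for the dynamic stepsize. No uniform smoothness of the distance is assumed, so barriers and boundary solutions are allowed. For example, with stepsizes $1/k$ the method can fail to converge weakly for the kernel $\frac12\|x\|^2+\frac14\|Qx\|^4$, where $Q$ is an orthogonal projection.

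Section 2 contains notation and two lemmas. Section 3 describes the method and the properties of distances that we use. Section 4 proves the convergence theorems and their converse, and Section 5 concludes.

## 2 Notations and preliminary results

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $\mathbb B(x,r)$ for a closed ball, and $\mathbb S$ for the unit sphere. The metric projection onto a closed convex set $Z$ is $\mathrm P_Z$. For $\alpha>f^*$, the set
$$X_\alpha:=\{x\in X:f(x)\le\alpha\}$$
is closed and convex, hence weakly closed.

For a continuous affine function $A$ and a closed subspace $M$, put
$$\|A\|_M:=|A(0)|+\|\mathrm P_M\nabla A\|.$$
This seminorm is nondecreasing in $M$, and $|A(z)|\le\|A\|_M\max\{1,\|z\|\}$ for $z\in M$.

**Definition 1** The quasi-subdifferential of $f$ at $x$ is
$$\partial^{\mathrm Q}f(x):=\{g:\langle g,y-x\rangle\le0\text{ whenever }f(y)<f(x)\}.$$

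It always contains a unit vector [9, Proposition 2]. For convex $f$, it contains all positive multiples of subgradients.

**Lemma 1** ([18]; see [9, Lemma 4]) *If nonnegative sequences satisfy $a_{k+1}\le a_k-b_k+c_k$ and $\sum c_k<\infty$, then $\{a_k\}$ converges and $\sum b_k<\infty$.*

The next lemma is a version for sets of [1, Proposition 2].

**Lemma 2** *Let $\sigma>0$, $v_k>0$, $\sum v_k=\infty$ and $\|x_{k+1}-x_k\|\le v_k/\sigma$. If $Z\subseteq\mathbb H$ satisfies $\sum_{k:\,x_k\notin Z}v_k<\infty$, then $\mathrm{dist}(x_k,Z)\to0$.*

*Proof* Infinitely many $x_k$ lie in $Z$. If $m$ is the first index with $m\ge k$ and $x_m\in Z$, then
$$\mathrm{dist}(x_k,Z)\le\|x_k-x_m\|\le\frac1\sigma\sum_{i\ge k,\ x_i\notin Z}v_i.$$
The right-hand side is the tail of a convergent series. ∎

## 3 Interior quasi-subgradient method

We use the distances of [9, Definitions 4 and 5]. Their axioms are needed only at feasible points.

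**Definition 2** Let $d,\mathcal H:\mathbb H\times\mathbb H\to[0,\infty]$ and $\sigma>0$. We write $(d,\mathcal H)\in\mathcal F_+(C,V)$ if the following hold for all $x,y,y'\in\Omega$, $z\in X$ and $\{y_n\}\subseteq\Omega$.

- (D1) $d(\cdot,x)$ is proper, lower semicontinuous and convex. It is continuously differentiable on $\Omega$, with $d(x,x)=0$ and $\nabla_1d(x,x)=0$.
- (D2) $\operatorname{dom}d(\cdot,x)\subseteq\mathrm{cl}C$ and $\operatorname{dom}\partial_1d(\cdot,x)=C$.
- (D3) $\langle\nabla_1d(y,x)-\nabla_1d(y',x),y-y'\rangle\ge\sigma\|y-y'\|^2$.
- (H1) $\mathcal H(z,x)<\infty$ and $\mathcal H(x,x)=0$.
- (H2) $\mathcal H(z,x)-\mathcal H(z,y)\ge\langle z-y,\nabla_1d(y,x)\rangle$.
- (H3) If $y_n\to z$, then $\mathcal H(z,y_n)\to0$.
- (H4) If $\{y_n\}$ is bounded and $\mathcal H(z,y_n)\to0$, then $y_n\rightharpoonup z$.
- (H5) If $\|y_n\|\to\infty$, then $\mathcal H(z,y_n)\to\infty$.

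The distance is *self-proximal* if $d=\mathcal H$.

From now on $(d,\mathcal H)\in\mathcal F_+(C,V)$. By [9, Remark 1 and (20)], for $g\in\mathbb H$ and $x\in\Omega$ the function $\langle g,\cdot\rangle+d(\cdot,x)$ has a unique minimizer $y=\mathcal P(g,x)$ over $V$. It lies in $\Omega$ and satisfies

$$\langle g+\nabla_1d(y,x),z-y\rangle\ge0\quad\text{for each }z\in V. \tag{2}$$

**Algorithm 1** ([9]) Start from $x_1\in\Omega$. If $x_k\in X^*$, stop. Otherwise take $g_k\in\partial^{\mathrm Q}f(x_k)\cap\mathbb S$ and a stepsize $v_k>0$, and set $x_{k+1}:=\mathcal P(v_kg_k,x_k)$.

A *run* is an infinite sequence generated in this way, so it contains no optimal point. Some stopping convention is unavoidable, because every unit vector is a quasi-subgradient of a constant function.

The next definition isolates what Opial's uniqueness argument [17] requires of $\mathcal H$.

**Definition 3** $\mathcal H$ has the *two-point Opial property*, or *property* (O), if $u=w$ whenever $\{u_n\},\{w_n\}\subseteq\Omega$ satisfy

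$$u_n\rightharpoonup u,\quad w_n\rightharpoonup w,\quad \lim_n\mathcal H(z,u_n)=\lim_n\mathcal H(z,w_n)<\infty\ \text{ for }z\in\{u,w\}. \tag{3}$$

**Remark 1** If (3) holds and one of the sequences has a strongly convergent subsequence, then $u=w$. Indeed, if a subsequence of $\{u_n\}$ tends to $u$, then $\mathcal H(u,w_n)\to0$ by (H3) and (3). Hence $w_n\rightharpoonup u$ by (H4).

For a convex kernel $h$ that is differentiable at $x$, we write
$$\ell_x(z):=h(x)+\langle\nabla h(x),z-x\rangle,\qquad \mathcal D_h(z,x):=h(z)-\ell_x(z).$$

**Proposition 1** *Property (O) holds in each of the following cases.*

(i) *$V$ is finite-dimensional.*

(ii) *$\mathcal H(z,x)=\mathcal H_0(Tz,Tx)+c\|z-x\|^2$, where $c>0$, $T:\mathbb H\to\mathbb R^m$ is continuous and affine, $\mathcal H_0\ge0$, and $\mathcal H_0(Tz,Ty_n)\to0$ whenever $z\in X$, $y_n\in\Omega$ and $Ty_n\to Tz$.*

(iii) *$\mathcal H=\mathcal D_h$ with $h$ norm compatible, that is, $\liminf_n|\langle\nabla h(u_n)-\nabla h(w_n),u-w\rangle|>0$ for all sequences in $\Omega$ with $u_n\rightharpoonup u$, $w_n\rightharpoonup w$ and $u\ne w$.*

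(iv) *$\mathcal H=\mathcal D_h$ with $h(x)=\omega(\|x\|)$, where $\omega:\mathbb R\to\mathbb R$ is even, strictly convex and $C^1$.*

*Proof* Suppose that (3) holds with $u\ne w$. Case (i) is excluded by Remark 1.

(ii) Since $Tu_n\to Tu$, expanding $\|w-u_n\|^2$ gives
$$\lim\mathcal H(w,u_n)\ge\lim\mathcal H(u,u_n)+c\|u-w\|^2.$$
Adding the same inequality with the two sequences interchanged contradicts (3).

(iii) By (3),
$$\langle\nabla h(u_n)-\nabla h(w_n),u-w\rangle=\mathcal H(u,w_n)-\mathcal H(u,u_n)-\mathcal H(w,w_n)+\mathcal H(w,u_n)\to0,$$
contrary to norm compatibility.

(iv) Pass to subsequences with $\|u_n\|\to r$ and $\|w_n\|\to s$. Remark 1 gives $r,s>0$. By (3),

$$\omega(r)-r\omega'(r)+\frac{\omega'(r)}r\langle u,z\rangle=\omega(s)-s\omega'(s)+\frac{\omega'(s)}s\langle w,z\rangle \tag{4}$$

for $z\in\{u,w\}$, and hence on the line through $u$ and $w$. Let $z_0$ be the point of least norm on this line, and let $m:=\|z_0\|\le\min\{r,s\}$. Then $\langle u,z_0\rangle=\langle w,z_0\rangle=m^2$. If $T_t$ is the tangent line of $\omega$ at $t$, then (4) at $z_0$ reads $T_r(m^2/r)=T_s(m^2/s)$.

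If $r<s$, then $T_s$ is increasing and $T_s<T_r$ on $(-\infty,r]$. Thus $T_s(m^2/s)\le T_s(m^2/r)<T_r(m^2/r)$, which is impossible. By symmetry $r=s$. Subtracting (4) at $z=w$ from (4) at $z=u$ now gives $\|u-w\|^2=0$. ∎

Case (ii) is the form taken by the regularized Bregman distances, $\varphi$-divergences and second order homogeneous kernels on polyhedra described in [9, Section 3]. In the next two examples $C=V=\mathbb H$ and $d=\mathcal H=\mathcal D_h$. The kernels are strongly convex and $C^1$, so Definition 2 is satisfied.

**Example 1** Let $e,e_1,e_2,\dots$ be orthonormal and let $w_n:=\frac12e+\frac{\sqrt{11}}2e_n$.

(a) The kernel $h(x)=\frac12\|x\|^2+\frac14\|x\|^4$ has (O) by Proposition 1(iv). It is not norm compatible, since $\langle\nabla h(e)-\nabla h(w_n),e\rangle=0$.

(b) Let $h(x)=\frac12\|x\|^2+\frac14\|Qx\|^4$, where $Q$ is an orthogonal projection with infinite-dimensional range and kernel. Take $e$ and the $e_n$ in the range, take an orthonormal sequence $\{e_n'\}$ in the kernel, and put $u_n:=e+\sqrt{14}\,e_n'$. We have
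$$\ell_x(te)=t(1+\|Qx\|^2)\langle x,e\rangle-\tfrac12\|x\|^2-\tfrac34\|Qx\|^4,$$
so $\ell_{u_n}(te)=\ell_{w_n}(te)=2t-\frac{33}4$. As $u_n\rightharpoonup e$ and $w_n\rightharpoonup\frac12e$, property (O) fails.

**Example 2** On $L^2[0,1]$ let $h(x)=\int_0^1\theta(x(s))\,ds$, where $\theta\in C^2(\mathbb R)$ and $0<\inf\theta''\le\sup\theta''<\infty$. Then (O) holds if and only if $\theta$ is quadratic.

The quadratic case follows from Proposition 1(ii). Let $\theta$ be nonquadratic. An identity $t=a+b\theta'(t)+c(t\theta'(t)-\theta(t))$ would give $1=(b+ct)\theta''(t)$ on $\mathbb R$, forcing $c=0$ and $\theta''$ constant. So $t$ is not in the span of $1$, $\theta'$ and $t\theta'-\theta$, and some finitely supported signed measure annihilates these three functions but not $t$. Its normalized positive and negative parts are probability measures with different means, and with equal integrals of $\theta'$ and of $t\theta'-\theta$.

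Take $1$-periodic step functions $\bar u,\bar w$ with these distributions. Then $u_n(s):=\bar u(ns)$ and $w_n(s):=\bar w(ns)$ converge weakly to different constants, while $\ell_{u_n}$ and $\ell_{w_n}$ agree on constants and do not depend on $n$ there. Hence (O) fails.

For the converse theorem, we need to know that $\mathcal H$ has Bregman form even when $d$ does not. An affine $V$ becomes a subspace after translation. In that case, balls and gradients are taken in $V$, and we put $G(y,x):=\mathrm P_V\nabla_1d(y,x)$. Then (2) gives

$$G(\mathcal P(g,x),x)=-g\quad\text{for each }g\in V. \tag{5}$$

**Lemma 3** *Let $V$ be a closed subspace. There is $h:X\to\mathbb R$, convex and continuously Fréchet differentiable on $\Omega$, such that $\mathcal H=\mathcal D_h$ on $X\times\Omega$. For $x,y\in\Omega$,*

$$\langle\nabla h(y)-\nabla h(x),y-x\rangle\ge\sigma\|y-x\|^2,\qquad\mathcal H(y,x)\ge\tfrac\sigma2\|y-x\|^2. \tag{6}$$

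*For $q\in\Omega$ and $c\ge0$, the set $S(q,c):=\{x\in\Omega:\mathcal H(q,x)\le c\}$ is bounded, and $\nabla h$ is bounded on it.*

*Proof* Fix $\mathbb B(x,r)\subseteq\Omega$. For $y\in\Omega$, put $\beta:=\langle G(y,x),y-x\rangle$ and
$$D(z):=\mathcal H(z,x)-\mathcal H(z,y)-\langle z-y,G(y,x)\rangle.$$
By (D1) and (D3), $\beta\ge\sigma\|y-x\|^2$, and $\beta=o(\|y-x\|)$ as $y\to x$. Applying (H2) in both orders gives
$$0\le D(z)\le\beta-\langle z-x,G(x,y)+G(y,x)\rangle\quad\text{for each }z\in X.$$
Letting $z$ range over $\mathbb B(x,r)$ yields $r\|G(x,y)+G(y,x)\|\le\beta$. Therefore

$$0\le D(z)\le(1+\|z-x\|/r)\,\beta\quad\text{for each }z\in X. \tag{7}$$

Let $z_t=(1-t)z_0+tz_1$ with $z_0,z_1\in X$ and $t\in[0,1]$. By (7), the function $\mathcal H(z_t,\cdot)-(1-t)\mathcal H(z_0,\cdot)-t\mathcal H(z_1,\cdot)$ has derivative zero at each $x\in\Omega$, so it is constant.

Fix $x_0\in\Omega$ and put $h:=\mathcal H(\cdot,x_0)$. It follows that $h-\mathcal H(\cdot,x)$ is affine on $X$, and it is bounded on bounded sets by (7). So it extends to a continuous affine function on $V$, with gradient $a(x)$, say. This function minorizes $h$ and equals $h$ at $x$. Hence $h$ is convex on $\Omega$ and has the subgradient $a(x)$ at $x$.

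Now $D$ is affine and maps $\mathbb B(x,r)$ into $[0,2\beta]$, so
$$\|a(y)-a(x)-G(y,x)\|\le\beta/r.$$
Thus $a$ is continuous. Since $0\le\mathcal H(y,x)\le\langle a(y)-a(x),y-x\rangle$, it is the Fréchet gradient of $h$. For $\|y-x\|\le r$ we also obtain
$$\langle a(y)-a(x),y-x\rangle\ge\sigma\|y-x\|^2(1-\|y-x\|/r).$$
Hence, for arbitrary $x,y\in\Omega$, the continuous function $t\mapsto\langle a(x+t(y-x)),y-x\rangle$ has lower right Dini derivative at least $\sigma\|y-x\|^2$ on $[0,1)$. This proves the first inequality of (6), and integration gives the second.

By (6), $S(q,c)$ is bounded. Choose $\mathbb B(q,s)\subseteq\Omega$ on which $h\le h(q)+1$. As $\ell_x\le h$ on this ball, $s\|\nabla h(x)\|\le1+\mathcal H(q,x)$ for every $x\in\Omega$. ∎

In particular, $x\mapsto\ell_x$ is continuous on $\Omega$ for $\|\cdot\|_V$. The following is a form of the usual boundary coerciveness of Bregman functions; compare [10].

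**Definition 4** $\mathcal H$ is *boundary coercive* if $S(q,c)$ is closed in $\mathbb H$ for all $q\in\Omega$ and $c\ge0$.

**Proposition 2** *Let $V$ be affine. If $V\subseteq C$ or $d=\mathcal H$, then $\mathcal H$ is boundary coercive.*

*Proof* Assume that $V$ is a subspace, and let $x_n\in S(q,c)$ tend to $\bar x$. As $\mathcal H(q,\cdot)$ is continuous on $\Omega$, it suffices to show that $\bar x\in C$. This is clear if $V\subseteq C$.

If $d=\mathcal H$, let $\phi$ be the sum of $d(\cdot,x_0)$ and the indicator function of $V$, with $x_0$ as in the previous proof. The vectors $\nabla h(x_n)\in\partial\phi(x_n)$ are bounded, and any weak cluster point of them lies in $\partial\phi(\bar x)$. Since $d(\cdot,x_0)$ is continuous on $C$, the sum rule gives $\partial\phi(\bar x)=\partial_1d(\bar x,x_0)+V^\perp$. Hence $\bar x\in C$ by (D2). ∎

## 4 Convergence analysis

We consider the diminishing rule

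$$v_k>0,\qquad\sum_kv_k=\infty,\qquad\sum_kv_k^2<\infty, \tag{8}$$

and the dynamic rule

$$v_k=\frac\sigma2\lambda_k\Big(\frac{f(x_k)-f^*}L\Big)^{1/p},\qquad0<\underline\lambda\le\lambda_k\le\overline\lambda<2. \tag{9}$$

The constants $p\in(0,1]$ and $L>0$ in (9) are those of the Hölder condition

$$f(x)-f^*\le L\,\mathrm{dist}^p(x,X^*)\quad\text{for each }x\in\mathbb H. \tag{10}$$

The basic inequality is contained in [9, Proposition 4 and Lemma 7].

**Lemma 4** *Let $x\in\Omega$, $g\in\mathbb S$, $v>0$ and $y=\mathcal P(vg,x)$. Then $\|y-x\|\le v/\sigma$ and*

$$\mathcal H(z,y)\le\mathcal H(z,x)-v\langle g,x-z\rangle+v^2/\sigma\quad\text{for each }z\in X. \tag{11}$$

*Proof* By (D3) and (2), $\sigma\|y-x\|^2\le v\langle g,x-y\rangle$, which gives the first claim. By (H2) and (2), $\mathcal H(z,y)-\mathcal H(z,x)\le v\langle g,z-x\rangle+v\langle g,x-y\rangle$, which gives (11). ∎

### 4.1 Global convergence

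In this subsection $V$ is any closed convex set, and boundary coerciveness is not assumed.

#### 4.1.1 Diminishing stepsize

The proof combines the classical inscribed ball estimate (see [14]) with Lemma 2.

**Theorem 1** *Let $f$ be continuous and quasi-convex with $X^*\ne\emptyset$, and let $\{x_k\}$ be a run with stepsizes (8). Then the following hold.*

(i) *$\{x_k\}$ is bounded, and $\{\mathcal H(z,x_k)\}$ converges for each $z\in X^*$.*

(ii) *$\mathrm{dist}(x_k,X_\alpha)\to0$ for each $\alpha>f^*$, and every weak cluster point of $\{x_k\}$ lies in $X^*$.*

(iii) *If $\mathcal H$ has property (O), then $\{x_k\}$ converges weakly to a point of $X^*$.*

*Proof* (i) Let $z\in X^*$. Since $f(z)<f(x_k)$, we have $\langle g_k,x_k-z\rangle\ge0$. By (11) and Lemma 1, $\{\mathcal H(z,x_k)\}$ converges and

$$\sum_kv_k\langle g_k,x_k-z\rangle<\infty. \tag{12}$$

Boundedness follows from (H5).

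(ii) By continuity there is $r>0$ with $f(z+rg)<\alpha$ for all $g\in\mathbb S$. If $x_k\notin X_\alpha$, then $f(z+rg_k)<f(x_k)$, and so $\langle g_k,x_k-z\rangle\ge r$. Hence $\sum_{k:\,x_k\notin X_\alpha}v_k<\infty$ by (12), and Lemma 2 gives $\mathrm{dist}(x_k,X_\alpha)\to0$. Each $X_\alpha$ is weakly closed, so every weak cluster point lies in $\bigcap_{\alpha>f^*}X_\alpha=X^*$.

(iii) By (i) and (ii), any two weakly convergent subsequences satisfy (3). The bounded sequence $\{x_k\}$ therefore has exactly one weak cluster point. ∎

**Remark 2** (a) Assumption 2 of [9] asks that weak cluster points $u,w$ of $\{x_k\}$ coincide if $\langle\nabla_1d(x_{k+1},x_k),u-w\rangle\to0$. Parts (i) and (ii), together with $v_k\to0$, are the other hypotheses of [9, Lemma 8]. So (iii) also holds with that assumption in place of (O), which answers the question of [9] in its literal form.

(b) That assumption has to be read as a hypothesis on the run. As a condition on all sequences it fails for the Euclidean distance, as $x_k=\sin(\log k)\,e$ with $e\in\mathbb S$ shows. Property (O) concerns the distance only.

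(c) If $f$ is uniformly continuous on bounded subsets of $X$, then (ii) gives $f(x_k)\to f^*$. The proof in [9] derives this limit from a Lipschitz estimate between consecutive iterates. The next example shows that (10) alone does not imply it.

**Example 3** Let $C=V=\ell^2$ with basis $\{e_j\}$, and let $d(x,y)=\frac12\|x-y\|^2$. Put $\varphi_j:=2^{-j-2}\pi$, $r_1:=1$ and $r_{j+1}:=r_j\cos\varphi_j$, so that $r_j\downarrow r_\infty>0$. List the points
$$r_j\big(\cos(i\varphi_j)e_j+\sin(i\varphi_j)e_{j+1}\big),\qquad j\ge1,\quad0\le i\le2^{j+1},$$
in the lexicographic order of $(j,i)$ as $x_1,x_2,\dots$. Set $v_k:=\|x_k-x_{k+1}\|$ and $g_k:=(x_k-x_{k+1})/v_k$. Then (8) holds.

Call $k$ a *corner* if $x_k=r_je_{j+1}$; in that case $g_k=e_{j+1}$. Otherwise $g_k=\sin\psi\,e_j-\cos\psi\,e_{j+1}$ with $\psi=(i+\frac12)\varphi_j$, so $\langle g_k,x_k\rangle>0\ge\langle g_k,x_m\rangle$ for all $m>k$. Let $f$ be the supremum of the functions
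$$\epsilon_k\langle g_k,x\rangle\ \ (k\text{ not a corner}),\qquad\epsilon_j'|\langle e_j,x\rangle|,\qquad\min\Big\{1,\frac{(\langle e_{j+1},x\rangle-r_{j+1})_+}{r_j-r_{j+1}}\Big\}.$$
Choose the weights in $(0,1]$ so that, for each non-corner $k$, the number $\epsilon_k\langle g_k,x_k\rangle$ is at least every $\epsilon_m$ with $m>k$ and every $\epsilon_j'$ with $\langle e_j,x_k\rangle\ne0$. This is possible because each weight is subject to finitely many upper bounds.

The first two families are $1$-Lipschitz. Near any point, only finitely many members of the third family are nonzero. Hence $f$ is continuous and quasi-convex, with $X^*=\{0\}$ and $f(x)\le\|x\|/r_\infty$.

At a non-corner, the third family vanishes and $f(x_k)=\epsilon_k\langle g_k,x_k\rangle$. At a corner, $f(x_k)=1$, and $f(y)<1$ implies $\langle e_{j+1},y\rangle<r_j$. So $g_k\in\partial^{\mathrm Q}f(x_k)$ in both cases. For every $p\in(0,1]$, the objective $f^p$ therefore satisfies (10) and has the run $\{x_k\}$, along which its value is $1$ infinitely often.

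#### 4.1.2 Dynamic stepsize

The following result is [9, Theorem 3(iii)] with (O) in place of Assumption 2.

**Theorem 2** *Suppose that $f$ satisfies (10) and that $\mathcal H$ has property (O). Then every run with stepsizes (9) converges weakly to a point of $X^*$.*

*Proof* Let $z\in X^*$ and $r_k:=((f(x_k)-f^*)/L)^{1/p}$. By (10), $f(z+rg_k)<f(x_k)$ for $0\le r<r_k$, so $\langle g_k,x_k-z\rangle\ge r_k$. Then (11) gives

$$\mathcal H(z,x_{k+1})\le\mathcal H(z,x_k)-\tfrac\sigma4\underline\lambda(2-\overline\lambda)\,r_k^2. \tag{13}$$

Thus $\{\mathcal H(z,x_k)\}$ converges, $\{x_k\}$ is bounded and $f(x_k)\to f^*$. All weak cluster points are optimal, and we conclude as in Theorem 1(iii). ∎

### 4.2 Construction of nonconvergent runs

We now show that the method can be made to follow any pair of sequences as in (3) that have no strongly convergent subsequences. We turn slowly through one plane after another, as in the examples of weak but not strong convergence of Baillon [4], Güler [11] and Hundal [13]; see also [5]. The objective is built along with the run, in the manner of a resisting oracle [15]. The main difficulty is that the sequences may approach the boundary of $C$, where no uniform estimate on $h$ is available.

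For a convex function $F\ge0$ we consider two cases.

- **Case A:** $\{v_k\}$ is a given sequence satisfying (8). Put $\tau_k:=\sigma^{-1}\sum_{i\ge k}v_i^2$.
- **Case B:** $v_k=\frac\sigma2\lambda_kF(x_k)$, with $\{\lambda_k\}$ given as in (9). Put $\tau_k:=0$.

**Proposition 3** *Let $V$ be affine and $\mathcal H$ boundary coercive. Suppose that $\{u_n\},\{w_n\}\subseteq\Omega$ satisfy (3), possibly with $u=w$, and have no strongly convergent subsequences. For each $\varepsilon>0$ there is $\gamma\in(0,\infty]$, with $\gamma=\infty$ if $d=\mathcal H$, such that the following holds.*

*In Case A with $\sum v_k^2<\gamma$, and in Case B, there are a convex $1$-Lipschitz function $F:\mathbb H\to[0,\infty)$ with $F(u)=0$ and a run for the objective $F$ with this property: one subsequence of the run stays within $\varepsilon$ of a subsequence of $\{u_n\}$, and another stays within $\varepsilon$ of a subsequence of $\{w_n\}$.*

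After a translation we assume that $u=0$, so that $V$ is a subspace. We work in $V$, take $h$ from Lemma 3, and fix one of the two cases. In the next two lemmas, $W$ is a closed subspace of infinite codimension in $V$.

A closed convex cone $K\subseteq W$ is *admissible* if it meets $\Omega$ and has nonempty interior in its closed linear span. A *history over* an admissible cone $K$ is a tuple $\mathfrak h=(F;x_1,\dots,x_N)$ with the following properties:

- $F:V\to\mathbb R$ is convex and has a Lipschitz constant less than $1$;
- $F=0$ on $K$, and $F\ge c\,\mathrm{dist}(\cdot,K)$ for some $c>0$;
- $x_1,\dots,x_N\in\Omega\setminus W$, so that $F(x_k)>0$;
- for $k<N$, $x_{k+1}=\mathcal P(v_kg_k,x_k)$, where $g_k=\xi_k/\|\xi_k\|$ and $\xi_k\in\partial F(x_k)$.

A history $(F';x_1,\dots,x_{N'})$, over any admissible cone, *extends* $\mathfrak h$ if $N'\ge N$, $F'\ge F$, and $F'(x_k)=F(x_k)$ for $k\le N$. These conditions give $\partial F(x_k)\subseteq\partial F'(x_k)$ for $k\le N$ and leave the stepsizes unchanged. Hence replacing $F$ by such an $F'$ preserves the steps already taken.

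Let $y\in K\cap\Omega$. The pair $(K,y)$ is *accessible* from $\mathfrak h$ if there is a chain of successive extensions of $\mathfrak h$, all over $K$, whose lengths tend to infinity and whose last points tend to $y$. The pair is then accessible from each member of the chain, and from each history that $\mathfrak h$ extends.

**Lemma 5** (i) *Let $\mathfrak h=(F;x_1,\dots,x_N)$ be a history over $K$. Then some pair $(K,y)$ is accessible from $\mathfrak h$ and satisfies*
$$\mathcal H(z,y)\le\mathcal H(z,x_N)+\tau_N\quad\text{for each }z\in K\cap\Omega.$$

(ii) *Let $(K,y)$ be accessible from a history $\mathfrak h$, let $K'\subseteq K$ be admissible, and let $\eta,R>0$. Then some pair $(K',y')$ is accessible from $\mathfrak h$ and satisfies*
$$\mathcal H(z,y')\le\mathcal H(z,y)+\eta\quad\text{for each }z\in K'\cap\Omega\cap\mathbb B(0,R).$$

*Proof* (i) We first add one step that avoids $W$. Take $\xi\in\partial F(x_N)$ and a unit vector $n\in V$ orthogonal to $W$, $\xi$ and $x_1,\dots,x_N$. For small $s>0$, the function $F':=F+s|\langle n,\cdot\rangle|$ has a Lipschitz constant less than $1$. It agrees with $F$ on $K$ and at $x_1,\dots,x_N$, and $\xi\pm sn\in\partial F'(x_N)$.

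Let $g_\pm$ be the normalizations of these two vectors. The vectors have equal norms, so $g_+-g_-$ is a nonzero multiple of $n$. By (5), the points $x_\pm:=\mathcal P(v_Ng_\pm,x_N)$ are distinct, and (D3) gives
$$0<\sigma\|x_+-x_-\|^2\le-v_N\langle g_+-g_-,x_+-x_-\rangle.$$
So one of $x_\pm$ is not orthogonal to $n$ and lies outside $W$. Taking it as $x_{N+1}$ gives an extension over $K$ with the same constant $c$.

Repeating this step produces an infinite sequence $\{x_k\}$. Let $r_k$ be the value at $x_k$ of the functions in those histories of the chain that contain $x_k$. Since $\|\xi_k\|\le1$, the subgradient inequality gives
$$\langle g_k,x_k-z\rangle\ge r_k\ge c\,\mathrm{dist}(x_k,K)\quad\text{for each }z\in K.$$
In Case A, (11) yields $\sum v_k\,\mathrm{dist}(x_k,K)<\infty$. Applying Lemma 2 to the sets $\{\mathrm{dist}(\cdot,K)\le t\}$, $t>0$, gives $\mathrm{dist}(x_k,K)\to0$. In Case B, (11) yields (13) for $z\in K\cap\Omega$, so $r_k\to0$ and the same limit holds. In both cases

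$$\mathcal H(z,x_m)\le\mathcal H(z,x_k)+\tau_k\quad\text{for }m\ge k\ge N,\ z\in K\cap\Omega. \tag{14}$$

Let $E$ be the closed span of $K$. The interior of $K$ in $E$ is dense in $K$, so there are $z_0\in E$ and $r>0$ with $\mathbb B(z_0,r)\cap E\subseteq K\cap\Omega$. By (14), $\{\mathcal H(z_0,x_k)\}$ converges. By Lemma 3, $\{x_k\}$ and $\{\nabla h(x_k)\}$ are bounded.

Put $\zeta_{km}:=\nabla h(x_m)-\nabla h(x_k)$. The affine function $\ell_{x_m}-\ell_{x_k}+\tau_k$ is nonnegative on $\mathbb B(z_0,r)\cap E$ by (14). Hence, as $m\ge k\to\infty$,
$$r\|\mathrm P_E\zeta_{km}\|\le\mathcal H(z_0,x_k)-\mathcal H(z_0,x_m)+\tau_k\to0.$$
By (6),
$$\sigma\|x_m-x_k\|^2\le\|\mathrm P_E\zeta_{km}\|\,\|x_m-x_k\|+\|\zeta_{km}\|\big(\mathrm{dist}(x_m,E)+\mathrm{dist}(x_k,E)\big)\to0.$$
Thus $x_k\to y$ for some $y\in K$, and $y\in\Omega$ by boundary coerciveness. Letting $m\to\infty$ in (14) with $k=N$ proves (i).

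(ii) In the chain leading to $(K,y)$, take a member $(F;x_1,\dots,x_N)$ with $|\ell_{x_N}-\ell_y|+\tau_N\le\eta$ on $\mathbb B(0,R)$. Since $F(x_k)>0$ for $k\le N$, the function $\max\{F,c'\mathrm{dist}(\cdot,K')\}$ defines an extension over $K'$ when $c'>0$ is small. Apply (i) to this extension. ∎

The next lemma closes a half-plane to a ray while changing $\ell_y$ very little on the common lineality space.

**Lemma 6** *Let $M$ be a closed subspace of $W$, and let $e,e'\in W\cap M^\perp$ be orthonormal. Put $\Pi:=M+\mathbb Re'+\mathbb R_+e$ and $\Pi':=M+\mathbb R_+e'$, and suppose that $\Pi'$ meets $\Omega$. If $(\Pi,y)$ is accessible from $\mathfrak h$ and $\delta\in(0,1]$, then some pair $(\Pi',y')$ is accessible from $\mathfrak h$ and satisfies $\|\ell_{y'}-\ell_y\|_M\le\delta$.*

*Proof* For $\theta\in[0,\pi]$, let
$$K(\theta):=M+\{t(\sin\varphi\;e+\cos\varphi\;e'):t\ge0,\ 0\le\varphi\le\theta\}.$$
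These are nested admissible cones with $K(\pi)=\Pi$ and $K(0)=\Pi'$. If $x\in K(\theta)$ and $\theta'\le\theta$, then $\mathrm{dist}(x,K(\theta'))\le\|x\|(\theta-\theta')$.

Fix $q\in\Pi'\cap\Omega$ and let $S:=S(q,\mathcal H(q,y)+1)$. Choose $R\ge1$ with $S\subseteq\mathbb B(0,R)$, and put $\kappa:=\delta/(5\pi R^2)$. For $x\in\Omega$, let
$$\rho(x):=\min\{1,\tfrac13\mathrm{dist}(x,V\setminus\Omega)\},$$
with $\rho\equiv1$ if $\Omega=V$. Let $\Delta(x)$ be the largest $\Delta\in\{1,\frac12,\frac14,\dots\}$ such that
$$\Delta\le\rho(x)\quad\text{and}\quad\mathcal H(z,x)\le\kappa\rho(x)\|z-x\|\ \text{ for each }z\in\mathbb B(x,\Delta).$$
We have $\mathcal H(z,x)\le\|\nabla h(z)-\nabla h(x)\|\,\|z-x\|$, and both $\nabla h$ and $\rho$ are continuous. Hence $\Delta(\cdot)$ is well defined and is bounded away from zero near each point of $\Omega$.

Starting from $\theta_0:=\pi$ and $y^0:=y$, we construct pairs $(K(\theta_i),y^i)$ accessible from $\mathfrak h$, with $y^i\in S$. As long as $\theta_i>0$, set
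$$\theta_{i+1}:=\max\{0,\theta_i-\Delta(y^i)/R\},\qquad\rho_i:=\rho(y^i),\qquad\eta_i:=\kappa\rho_iR(\theta_i-\theta_{i+1}).$$
Lemma 5(ii) gives an accessible pair $(K(\theta_{i+1}),y^{i+1})$ such that

$$A_i:=\ell_{y^{i+1}}-\ell_{y^i}+\eta_i\ge0\quad\text{on }K(\theta_{i+1})\cap\Omega\cap\mathbb B(0,R+1). \tag{15}$$

The $\eta_i$ sum to at most $\kappa R\pi\le1$. Adding the inequalities (15) at $q$ therefore shows that $y^{i+1}\in S$.

Let $z^i$ be the projection of $y^i$ onto the cone $K(\theta_{i+1})$. Then $\|z^i\|\le R$ and $\|z^i-y^i\|\le R(\theta_i-\theta_{i+1})\le\Delta(y^i)$. So $\mathcal H(z^i,y^i)\le\eta_i$, and
$$0\le A_i(z^i)=\mathcal H(z^i,y^i)-\mathcal H(z^i,y^{i+1})+\eta_i\le2\eta_i.$$
The ball $\mathbb B(z^i,\rho_i)$ lies in $\Omega\cap\mathbb B(0,R+1)$. Thus (15) applies at $z^i+m$ for $m\in M$ with $\|m\|\le\rho_i$, and at $(1\pm\rho_i/R)z^i$. This gives
$$\|\mathrm P_M\nabla A_i\|\le2\eta_i/\rho_i,\qquad|\langle\nabla A_i,z^i\rangle|\le2R\eta_i/\rho_i.$$
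Since $A_i(0)=A_i(z^i)-\langle\nabla A_i,z^i\rangle$ and $|A_i(z^i)-\eta_i|\le\eta_i$, we obtain

$$\|\ell_{y^{i+1}}-\ell_{y^i}\|_M\le5R\eta_i/\rho_i=\frac\delta\pi(\theta_i-\theta_{i+1}). \tag{16}$$

Suppose that $\theta_i>0$ for all $i$. By (16), $\{\mathrm P_M\nabla h(y^i)\}$ converges. The gradients $\nabla h(y^i)$ are bounded, and $M$ has codimension two in $E:=M+\mathbb Re+\mathbb Re'$. So $\{\mathrm P_E\nabla h(y^i)\}$ has a convergent subsequence. As $y^i\in E$, (6) gives
$$\sigma\|y^i-y^l\|\le\|\mathrm P_E(\nabla h(y^i)-\nabla h(y^l))\|.$$
Hence a subsequence of $\{y^i\}$ converges to a point of the closed set $S\subseteq\Omega$. Along it, $\theta_i-\theta_{i+1}=\Delta(y^i)/R$ is bounded away from zero, which is impossible.

Therefore $\theta_i=0$ for some $i$. Take $y':=y^i$ and sum (16). ∎

*Proof of Proposition 3* Let $R_0\ge1$ bound the norms of both sequences. Choose $\delta\in(0,1]$ so small that

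$$t\ge0\ \text{ and }\ \tfrac\sigma2t^2\le4\delta(R_0+t)\quad\Longrightarrow\quad t\le\varepsilon/2. \tag{17}$$

*Step 1: the targets.* Let $M_\infty:=\mathbb Rw$. By (3), the restrictions of $\ell_{u_n}$ and $\ell_{w_n}$ to $M_\infty$ converge to the same affine function. Let $\ell_\infty$ be its composition with $\mathrm P_{M_\infty}$.

The components of $u_n$ and $w_n$ orthogonal to $M_\infty$ tend weakly to zero. Their norms are eventually bounded away from zero, because no subsequence converges strongly. So their normalizations also tend weakly to zero. We can therefore select terms $q_1,q_2,\dots$ alternately from the two sequences, with increasing indices, whose normalized components $b_j$ satisfy
$$\|\ell_{q_j}-\ell_\infty\|_{M_\infty}\le\tfrac\delta2,\qquad|\langle b_i,b_j\rangle|\le4^{-i-j},\qquad|\langle\nabla h(q_i),b_j\rangle|\le2^{-j-2}\delta\qquad(i<j).$$
For finite sums we get $\|\sum t_ib_i\|^2\ge\frac{14}{15}\sum t_i^2$, and in particular

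$$\max_i|t_i|\le2\Big\|\sum t_ib_i\Big\|. \tag{18}$$

For $j\ge0$, let $M_j$ be the closed span of $M_\infty$ and $\{b_i:i>j\}$. By (18), $q_j\notin M_j$. Also by (18), $|\langle\nabla h(q_j),m\rangle|\le\frac\delta2\|m\|$ for $m$ in the span of $\{b_i:i>j\}$. Hence

$$\|\ell_{q_j}-\ell_\infty\|_{M_j}\le\delta\quad\text{for each }j\ge1. \tag{19}$$

Now delete every third term, renumber, and redefine the $M_j$ accordingly. The relations $q_j\notin M_j$ and (19) persist, and infinitely many terms of each sequence remain. By (18), the deleted vectors $b_i$ are linearly independent modulo the new $M_0$. So $W:=M_0$ has infinite codimension in $V$.

We have $M_{j-1}=M_j+\mathbb Rq_j$. Let $e_j$ be the unit vector of $M_{j-1}\cap M_j^\perp$ with $\langle e_j,q_j\rangle>0$, and put
$$\Pi_j:=M_j+\mathbb R_+e_j=M_{j+1}+\mathbb Re_{j+1}+\mathbb R_+e_j.$$
This cone contains $q_j$ and is admissible.

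*Step 2: the start.* By (6) and continuity, there is $r>0$ such that $\|\ell_y-\ell_{q_1}\|_V\le\delta$ whenever $y\in\Omega$ and $\mathcal H(q_1,y)\le3r$. Put $\gamma:=\infty$ if $d=\mathcal H$, and $\gamma:=\sigma r$ otherwise.

Take a unit vector $n\in V\cap W^\perp$ and set $x_1:=\mathcal P(tn,q_1)$, with $t>0$ so small that $\mathcal H(q_1,x_1)\le r$. By (5) and (D3), $0<\sigma\|x_1-q_1\|^2\le-t\langle n,x_1\rangle$, so $x_1\notin W$. Thus $\mathfrak h_0:=(\frac12\mathrm{dist}(\cdot,W);x_1)$ is a history over $W$. Let $(W,y_0)$ be the pair given by Lemma 5(i). We claim that $\mathcal H(q_1,y_0)\le2r$.

If $d\ne\mathcal H$, then $\tau_1\le r$, and the claim follows from Lemma 5(i). If $d=\mathcal H$, then $G(y,x)=\nabla h(y)-\nabla h(x)$. All subgradients of a convex function vanishing on the subspace $W$ are orthogonal to $W$. So (5) shows that $\mathrm P_W\nabla h(x_k)=\mathrm P_W\nabla h(q_1)$ along the chain, and hence $\mathrm P_W\nabla h(y_0)=\mathrm P_W\nabla h(q_1)$. Since $y_0,q_1\in W$, (6) gives $y_0=q_1$. The claim holds in both cases.

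Lemma 5(ii) now gives a pair $(\Pi_1,y_1)$, accessible from $\mathfrak h_0$, with $\mathcal H(q_1,y_1)\le3r$. Therefore $\|\ell_{y_1}-\ell_{q_1}\|_V\le\delta$.

*Step 3: the induction.* Suppose that $(\Pi_j,y_j)$ is accessible from $\mathfrak h_{j-1}$. In the corresponding chain, choose $\mathfrak h_j=(F_j;x_1,\dots,x_{N_j})$ longer than $\mathfrak h_{j-1}$ and with $\|x_{N_j}-y_j\|\le\varepsilon/2$. Lemma 6 gives a pair $(\Pi_{j+1},y_{j+1})$, accessible from $\mathfrak h_j$, with
$$\|\ell_{y_{j+1}}-\ell_{y_j}\|_{M_{j+1}}\le2^{-j}\delta.$$
The spaces $M_j$ decrease. Combining these bounds with Step 2, and with (19) for the indices $1$ and $j$, gives

$$\|\ell_{y_j}-\ell_{q_j}\|_{M_j}\le4\delta. \tag{20}$$

Let $A:=\ell_{y_j}-\ell_{q_j}$ and $t:=\|y_j-q_j\|$. By (6),
$$A(y_j)=\mathcal H(y_j,q_j)\ge\tfrac\sigma2t^2,\qquad A(q_j)=-\mathcal H(q_j,y_j)\le-\tfrac\sigma2t^2.$$
Both points lie in $M_j+\mathbb R_+e_j$. If $\langle\nabla A,e_j\rangle\le0$, then $A(\mathrm P_{M_j}y_j)\ge A(y_j)$. Otherwise $A(\mathrm P_{M_j}q_j)\le A(q_j)$. In either case (20) yields $\frac\sigma2t^2\le4\delta(R_0+t)$. By (17),

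$$\|x_{N_j}-q_j\|\le\varepsilon\quad\text{for each }j. \tag{21}$$

*Step 4: the objective.* The functions $F_j$ increase with $j$. They are convex, nonnegative and $1$-Lipschitz, and they vanish at $0$. Hence $F:=\sup_jF_j\circ\mathrm P_V$ has the same four properties on $\mathbb H$. For $k\le N_j$ we have $F(x_k)=F_j(x_k)>0$, so every subgradient used is a subgradient of $F$. Since $0=u\in X$, no $x_k$ is optimal. Thus $\{x_k\}$ is a run for $F$ with the required stepsizes, and (21) completes the proof. ∎

### 4.3 Characterization of weak convergence

**Theorem 3** *Let $V$ be a closed affine set and let $(d,\mathcal H)\in\mathcal F_+(C,V)$ with $\mathcal H$ boundary coercive. Fix a sequence $\{\bar v_k\}$ satisfying (8), and fix $p$, $L$ and $\{\lambda_k\}$ as in (9). The following are equivalent, where all objectives are assumed to have $X^*\ne\emptyset$.*

(i) *$\mathcal H$ has property (O).*

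(ii) *For every continuous quasi-convex $f$, every run with stepsizes (8) converges weakly to a point of $X^*$.*

(iii) *For every convex Lipschitz $f$ and every $c\in(0,1]$, every run with $v_k=c\bar v_k$ converges weakly.*

(iv) *For every continuous quasi-convex $f$ satisfying (10), every run with stepsizes (9) converges weakly.*

*If $d=\mathcal H$, then boundary coerciveness is automatic, and it suffices to take $c=1$ in (iii).*

*Proof* Theorems 1 and 2 show that (i) implies (ii) and (iv). Clearly (ii) implies (iii).

Suppose that (i) fails, and take sequences satisfying (3) with $u\ne w$. By Remark 1, they have no strongly convergent subsequences. Apply Proposition 3 with $\varepsilon:=\|u-w\|/3$. The resulting run does not converge weakly, since a weak limit would lie within $\varepsilon$ of both $u$ and $w$.

Case A, with $c\in(0,1]$ such that $c^2\sum\bar v_k^2<\gamma$, shows that (iii) fails. If $d=\mathcal H$, then Proposition 2 applies, and $\gamma=\infty$ allows $c=1$.

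In Case B, put $f:=LF^p$. This function is continuous and quasi-convex, has the same quasi-subgradients as $F$, and has $f^*=0$. It satisfies (10), because $F$ is $1$-Lipschitz and vanishes on $X^*$. For this $f$, rule (9) reads $v_k=\frac\sigma2\lambda_kF(x_k)$. Hence (iv) fails. ∎

Examples 1 and 2 now give the following concrete statement.

**Corollary 1** *Let $C=V=\mathbb H$ and $d=\mathcal D_h$, and fix any stepsizes satisfying (8). Consider the assertion that every run converges weakly for every convex Lipschitz objective having a minimizer.*

(i) *It is true for $h(x)=\frac12\|x\|^2+\frac14\|x\|^4$.*

(ii) *It is false for the kernel $\frac12\|x\|^2+\frac14\|Qx\|^4$ of Example 1(b).*

(iii) *For the integral kernels of Example 2, it is true if and only if $\theta$ is quadratic.*

Finally, in this setting no choice of distance turns weak convergence into strong convergence.

**Corollary 2** *Let $V$ be affine and infinite-dimensional, and let $\mathcal H$ be boundary coercive. For each of the rules (8) and (9), the latter with $p=L=1$, some convex $1$-Lipschitz objective with $X^*\ne\emptyset$ has a run that does not converge strongly.*

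*Proof* Take $u\in\Omega$ and an orthonormal sequence $\{e_n\}$ in $V-u$. For small $r>0$, the points $u_n:=u+re_n$ lie in $\Omega$, and $\{\mathcal H(u,u_n)\}$ is bounded by continuity. Pass to a subsequence along which it converges, and apply Proposition 3 with $w_n=u_n$ and $\varepsilon=r/2$. The run has infinitely many terms at mutual distances at least $(\sqrt2-1)r$. ∎

## 5 Conclusion

With square-summable but nonsummable stepsizes, the interior quasi-subgradient method needs no Hölder condition. On a solvable problem, continuity and quasi-convexity make all weak cluster points optimal, and the two-point Opial property gives weak convergence of the whole sequence.

For affine $V$ and boundary coercive $\mathcal H$, this property is necessary and sufficient for weak convergence on all problems, both for diminishing stepsizes and, under the Hölder condition, for the dynamic stepsize. This covers every self-proximal distance in $\mathcal F_+(C,V)$ with $V$ affine. For other pairs $(V,\mathcal H)$ we have proved only sufficiency, and the exact condition remains to be determined.
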